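# A Phase Diagram for Finite-Difference Descent on a Frozen Empirical Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constant-step descent on the empirical quantile of $N$ scenarios that are drawn once and reused at every iteration. The derivative is estimated by a central difference with parameter $\beta$. When $\beta\ll1/N$ this estimator is inconsistent, and the iteration receives no new randomness. We show that the iterates can nevertheless follow the gradient flow of the true quantile, provided that the step is long enough. For a scalar decision variable and affine scenarios whose slopes are separated from the slope of the quantile, we determine the critical step-length exponent exactly. With shorter steps the iterates make no macroscopic progress. The critical step is not monotone in $\beta$. It is $N^{-2/3}$ at $\beta=0$, falls to $N^{-3/4}$ for $N^{-3/2}\le\beta\le N^{-5/4}$, and returns to $N^{-2/3}$ as $\beta$ approaches $1/N$. The stalling result does not need the separation condition and covers Gaussian scenarios.

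## 1 Introduction

We consider the chance-constrained problem
$$
\min_{x,y\in\mathbb R}\ y\quad\text{s.t.}\quad \mathbb P[a+bx\le y]\ge1-\alpha, \tag{CCP}
$$
where $\xi=(a,b)$ is random and $\alpha\in(0,1)$. It amounts to minimizing the $(1-\alpha)$-quantile $Q(x)$ of $a+bx$.

Independent samples $\xi_1,\dots,\xi_N$ define lines $\ell_i(x)=a_i+b_ix$. The empirical quantile $\widehat Q_N(x)$ is the $k$th smallest of their values, where $k=\lceil(1-\alpha)N\rceil$. A line attaining this value is *active* at $x$. Keeping the sample fixed, we iterate
$$
x_{j+1}=x_j-h\widehat D_N(x_j),\qquad 
\widehat D_N(x)=\frac{\widehat Q_N(x+\beta)-\widehat Q_N(x-\beta)}{2\beta}, \tag{1}
$$
with
$$
h=N^{-\theta},\quad 0<\theta<1,\qquad\qquad \beta=N^{-\sigma},\quad 0<\sigma\le\infty .
$$
The value $\sigma=\infty$ means $\beta=0$, in which case $\widehat D_N(x)$ is the slope of the active line.

The linear pieces of $\widehat Q_N$ typically have length of order $1/N$. For $\sigma>1$, the estimator therefore usually returns the slope of a single scenario. We ask whether the iteration can average out these errors by itself, and for which pairs $(h,\beta)$.

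### 1.1 Literature review

Peña-Ordieres, Luedtke and Wächter [11] pointed out that empirical quantiles have artificial local minima, and they introduced a smoothed quantile. Luo and Larson [10] replaced smoothing by the estimator $\widehat D_N$ inside a trust-region augmented Lagrangian method. Their theory uses growing samples. Their experiments cap the sample and hold $\beta$ constant, and small values of $\beta$ perform worse. Those experiments motivate our question. We isolate the estimator by studying (1), and we do not analyze their trust-region method.

Hong [6] expressed the quantile derivative as a conditional expectation. He showed that the derivative of the active scenario is asymptotically unbiased but inconsistent. Batching [6] and kernel smoothing [9] restore consistency. Kibzun and Matveev [7] proved convergence of a stochastic quasigradient method built from differences of order statistics. Bertsimas and Mazumder [3] used descent along the active observation of a fixed sample as a heuristic for least quantile regression.

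The closest work in spirit is that of Kong and Tao [8], who showed that deterministic gradient descent on a multiscale objective can behave like a stochastic method. Their limit theorem fixes the step, sends the small scale to zero, and assumes the existence of nondegenerate invariant distributions. We are not aware of a published result that determines the critical step for (1).

Three ingredients below have classical origins. Lemma 3.1 is an oscillation bound of Bahadur type [2]. The maps in Lemma 5.3 are interval translation maps [4]. The counting argument of Section 6 follows the local modification method of percolation theory [1].

### 1.2 Contributions

For $\sigma<1$ the estimator is uniformly consistent, and the iteration follows the gradient flow for every $\theta$. This case is routine (Corollary 3.2). For $\sigma>1$, define
$$
\theta_c(\sigma)=\max\Big\{\frac23,\ \min\Big\{\frac{\sigma+1}3,\ \frac34,\ \frac{3-\sigma}2\Big\}\Big\}. \tag{2}
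$$

| Range of $\sigma$ | $(1,\frac54]$ | $[\frac54,\frac32]$ | $[\frac32,\frac53]$ | $[\frac53,\infty]$ |
|---|---|---|---|---|
| $\theta_c(\sigma)$ | $\frac{\sigma+1}3$ | $\frac34$ | $\frac{3-\sigma}2$ | $\frac23$ |

Under the assumptions of Section 2, we prove the following dichotomy over $\tau/h$ iterations, for fixed $\tau$.

- If $\theta<\theta_c(\sigma)$, the iterates converge in probability to the gradient flow of $Q$ (Theorem 5.7).
- If $\theta>\theta_c(\sigma)$, their maximal distance from $x_0$ tends to zero in probability (Theorem 6.2).

For example, take $h=N^{-0.7}$ and decrease $\beta$ through $N^{-0.9}$, $N^{-1.05}$, $N^{-1.4}$ and $N^{-2}$. The method succeeds, fails, succeeds and fails again. The three terms in the minimum in (2) come from three different traps, each formed by at most four scenarios.

## 2 The Quantile Function and Assumptions

**Assumption 2.1.** The density of $\xi$ is $f(a,b)=g(b)\varphi(a,b)$. Here $g\ge0$ has bounded variation, and $\varphi$ is positive and $C^1$ with
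$$
\varphi(\xi)\le Ce^{-\|\xi\|/C},\qquad \|\nabla\log\varphi(\xi)\|\le C(1+\|\xi\|).
$$

This assumption is in force throughout. It implies that $F(x,t)=\mathbb P[a+bx\le t]$ is $C^2$ and that $\partial_tF>0$. Hence the $p$-quantile $Q^p(x)$ is $C^2$ in $(p,x)$.

Fix $x_0$ with $Q'(x_0)\ne0$. Let $x(s)$, $0\le s\le\tau$, solve $\dot x=-Q'(x)$ with $x(0)=x_0$. The next assumption is used only for stalling, and the one after it only for convergence.

**Assumption 2.2 (opposite slopes).** For some $b_0>0$ with $b_0\ne|Q'(x_0)|$, the function $g$ is bounded below by a positive constant near $b_0$ and near $-b_0$.

**Assumption 2.3 (separated slopes).** There are $L,\kappa>0$ and a compact interval $X$, containing $x([0,\tau])$ in its interior, such that almost surely
$$
|b|\le L\qquad\text{and}\qquad |b-Q'(x)|\ge\kappa\quad\text{for all }x\in X .
$$

Every nondegenerate Gaussian law satisfies Assumptions 2.1 and 2.2. If $|b|$ is bounded above and away from zero, Assumption 2.3 holds near every nondegenerate local minimizer of $Q$.

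For instance, let $\alpha<1/2$, let $a$ be standard normal, and let $b$ be an independent standard normal conditioned on $1\le|b|\le2$. All three assumptions then hold for every $\tau$ and every $x_0\ne0$ near the minimizer $0$.

We write
$$
\Lambda=\log^2N,\qquad M=Nh,\qquad \epsilon=N\beta,\qquad T=\lfloor\tau/h\rfloor .
$$
The notation $A\lesssim B$ means $A\le\Lambda^CB$ for large $N$. Constants never depend on $N$.

## 3 Sample-Based Quantile Approximation

Let $q_r(x)$ be the $r$th smallest of the values $\ell_i(x)$.

**Lemma 3.1.** Fix a compact interval $J$. With probability $1-o(1)$, the following statements hold.

1. Every sample satisfies $\|\xi_i\|\le\Lambda$, and no three lines are concurrent.
2. For every intersection $S$ of at most two half-planes, the number of samples in $S$ differs from $N\mathbb P(S)$ by at most $\Lambda(\sqrt{N\mathbb P(S)}+1)$.
3. For all $x,y\in J$ and all ranks $r,r'$ within $\Lambda$ of $k$, we have $|q_r(x)-Q(x)|\le\Lambda^3N^{-1/2}$ and
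$$
|q_r(x)-q_{r'}(y)-Q(x)+Q(y)|\le\Lambda^3\big(\sqrt{|x-y|/N}+1/N\big). \tag{3}
$$

*Proof.* Part 1 follows from the tail bound and absolute continuity.

For part 2 we use the relative Vapnik–Chervonenkis inequality [5, Section 5.1]. For a fixed VC class, with probability at least $1-e^{-t}$, all count deviations are at most $C\sqrt{N\mathbb P(S)(t+\log N)}+C(t+\log N)$. Take $t=\log N$.

For part 3, put $p(x)=F(x,q_r(x))$. Part 2 gives $|p(x)-(1-\alpha)|\le C\Lambda N^{-1/2}$, which proves the first bound. The function $q_r$ is $\Lambda$-Lipschitz. Hence the half-planes $\{a+bx\le q_r(x)\}$ and $\{a+by\le q_r(y)\}$ differ by a set of probability at most $C\Lambda|x-y|$. Each contains $r$ or $r+1$ samples. Applying part 2 to their two set differences gives
$$
|p(x)-p(y)|\le C\Lambda^{3/2}\big(\sqrt{|x-y|/N}+1/N\big).
$$
Since $q_r(x)=Q^{p(x)}(x)$ and $Q^p(x)$ is $C^2$, we obtain (3) for $r=r'$, with a smaller power of $\Lambda$. Finally, the strip between $q_r(y)$ and $q_{r'}(y)$ contains $O(\Lambda)$ samples, so its width is $O(\Lambda^2/N)$. ∎

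**Corollary 3.2.** If $\sigma<1$, then $\max_{j\le T}|x_j-x(jh)|\to0$ in probability.

*Proof.* By (3), $|\widehat D_N-Q'|\lesssim\epsilon^{-1/2}+\beta$ uniformly on compact intervals. Apply Gronwall's inequality. ∎

Under Assumption 2.3, the slopes fall into two *classes*: those above $Q'(X)$ and those below it. A line then meets the graph of $\widehat Q_N$ only within one short interval. We use this to obtain conditional independence.

Put $\delta=\Lambda^8/N$. For each grid point $w\in\delta\mathbb Z\cap X$, let $[t_w,t_w+1/N)$, with $t_w\in\mathbb Z/N$, be the bin containing $\widehat Q_N(w)$. The *skeleton* records the numbers $t_w$, the class of each line, and whether each line passes below, through or above each bin.

**Lemma 3.3.** Suppose Assumption 2.3 holds, and fix a compact interval in the interior of $X$. With probability $1-o(1)$, the skeleton has the following properties on that interval, where $R=C\delta$.

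1. It assigns to each line that can be active a grid point $w_i$, its *home*. Each grid point is home to $\lesssim1$ lines.
2. Given the skeleton, the samples are independent, each with its original law restricted to a convex set. For a line with a home, $b_i$ has density at most $C$. The joint density of $(a_i,b_i)$ and the density of $a_i$ given $b_i$ are at most $CN$.
3. Given the skeleton, $\widehat Q_N$ on $[x-\delta,x+\delta]$ is an order statistic, of known rank, of the lines with homes within $R$ of $x$.
4. If $\beta\le\delta$, every configuration with this skeleton satisfies, for all intervals $I\subset[x-Lh,x+Lh]$,
$$
\Big|\int_I(\widehat D_N(y)-Q'(x))\,dy\Big|\lesssim h\,(M^{-1/2}+h). \tag{4}
$$

*Proof.* The recorded positions of the lines force $\widehat Q_N(w)$ to lie in its bin. Thus each value of the skeleton corresponds to a product of convex sets, which gives independence.

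By Lemma 3.1, we may assume that the $t_w$ are bounded and that, for $w\ne w'$,
$$
|t_w-t_{w'}-Q(w)+Q(w')|\le3\Lambda^3\sqrt{|w-w'|/N}\le\kappa|w-w'|/4 . \tag{5}
$$
For a line of the upper class, $\ell_i(w)-t_w$ therefore increases by between $3\kappa\delta/4$ and $C\delta$ from one grid point to the next. Such a line passes below the bins, then through at most one, then above them. Its home is the first grid point at which it is no longer below. The lower class is symmetric. Lemma 3.1(2) bounds the number of lines at each home.

For each slope in the class, the admissible intercepts form an interval. Its length is $1/N$ if the line passes through a bin, and is between $\kappa\delta/2$ and $C\delta$ otherwise. This proves the density bounds.

The function $\widehat Q_N$ is $L$-Lipschitz. If $R/\delta$ is a large constant, a line with home farther than $R$ from $x$ thus stays on a known side of $\widehat Q_N$ on $[x-\delta,x+\delta]$. This proves part 3.

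Finally, $\int_I\widehat D_N$ is within $C\delta$ of a difference $t_w-t_{w'}$, with $w,w'$ next to the endpoints of $I$. So (5) gives (4). ∎

## 4 Exploration of the Iterates

In Sections 4 and 5, Assumption 2.3 holds and $\sigma>1$. We condition on a skeleton as in Lemma 3.3. After reflecting the axis, shrinking $X$ and decreasing $\kappa$, we may assume $Q'\le-\kappa$ on $X$.

Let $i$ and $i'$ be the lines active at $x-\beta$ and $x+\beta$. The step from $x$ is *plain* if $i=i'$, in which case $\widehat D_N(x)=b_i$. Otherwise it is *mixed*, and
$$
\widehat D_N(x)=\frac{b_i+b_{i'}}2+\frac{\ell_{i'}(x)-\ell_i(x)}{2\beta}. \tag{6}
$$
In both cases $|\widehat D_N|\le L$. For fixed $x,i,i'$, and given everything except one of the two intercepts, the right side of (6) has density at most $C\epsilon$.

A plain step with line $i$ ends within $R$ of
$$
m_i=w_i-hb_i,
$$
which we call the *mark* of that line. The point $x_0$ and the endpoint of every mixed step are marks too.

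We reveal the sample as the iteration proceeds. An *entry* is the start, a mixed step, or the first plain step with a given line. At each entry we do the following.

1. Declare its mark *used*.
2. Take all unrevealed lines with homes within $4R$ of that mark. Reveal their slopes one at a time, thereby creating their marks. The used mark is the *parent* of these lines.
3. Reveal their intercepts one at a time.

Every iterate lies within $R$ of a used mark, so the revealed lines always determine the next step.

An entry is a *return* if its mark is within $8R$ of a previously used mark. Otherwise its endpoint is a *fresh point*. All lines needed at a fresh point are newly revealed there. An *episode* is a maximal sequence of consecutive iterates that are not fresh. The step leaving its last iterate counts as a step of the episode.

We keep track of two kinds of coincidence.

- A *collision* is the creation of a mark within $30R$ of an older mark. We count marks of lines and endpoints of mixed steps from fresh points. Every episode begins with a return whose mark is a collision.
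- A *defect* is a mixed step from a fresh point, or a *triple point*. The latter is a point of $\beta\mathbb Z$ at which three revealed lines, with homes within $2R$ of it, differ by at most $8L\beta$.

In the absence of triple points, at most two lines are active on $[x-\beta,x+\beta]$. A plain step then has one line active throughout this interval. The two lines of a mixed step cross inside it.

Put $K=\lceil\Lambda^3\rceil$. We stop at time $T$, on leaving a fixed small neighborhood of $x([0,\tau])$, or at the first of the following *failures*.

- **(F0)** An iterate comes within $10Lh$ of a mark created more than $K$ entries earlier.
- **(F1)** Three collisions occur within $5K$ consecutive entries.
- **(F2)** Two collisions and a defect occur within $5K$ consecutive entries.
- **(F3)** A mixed step of an episode is a return, or is followed by a collision within $2K$ entries.

If $\theta<2/3$, two collisions within $5K$ entries already count as a failure.

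Join marks at distance at most $8R$, and call the resulting components *clusters*. Before failure, (F0) and (F3) prevent an episode from reaching the endpoint of a mixed step of an earlier episode. Consequently, each cluster it visits has at most three marks, and all but the oldest are collisions. An episode therefore contains at most two returns.

An episode is *simple* if the $2K$ entries up to its last iterate contain one collision. It is *double* if they contain two.

## 5 Convergence Analysis

Statements about an episode concern one that begins at a given entry number and meets no failure before its last step. Its length is counted as zero if there is no such episode.

We identify a line or a mark by the entry at which it is revealed and its position in the order of revelation. By (F0), specifying boundedly many lines, marks and fresh points relevant to an episode costs a factor $\lesssim1$.

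### 5.1 Probabilistic properties of returns

**Lemma 5.1.** At a fresh point, given the information before its lines are revealed, $\widehat D_N$ has density $\lesssim1$. Given also the new slopes, its law restricted to mixed steps has density $\lesssim\epsilon$.

In $5K$ given consecutive entries of the stopped exploration, the probabilities of two collisions, of three collisions, and of two collisions with a defect are respectively
$$
\lesssim M^{-2},\qquad \lesssim M^{-3},\qquad \lesssim\epsilon M^{-2}.
$$

*Proof.* The density bounds follow from Lemma 3.3 and (6), by summing over the $\lesssim1$ possible lines and pairs.

By (F0), only $\lesssim1$ marks are within reach. Each new slope thus causes a collision with conditional probability $\lesssim R/h\lesssim1/M$. Given the slopes, a step from a fresh point is mixed with probability $\lesssim\epsilon$. It is both mixed and a collision with probability $\lesssim\epsilon/M$.

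For a triple point, fix the three lines and one of the $\lesssim1/\epsilon$ possible locations. Each of the last two intercepts must fall in an interval of conditional probability $O(\epsilon)$. The net factor is $\lesssim\epsilon$. Multiplying the conditional bounds in the order of revelation proves the lemma. ∎

**Lemma 5.2.** A simple episode has expected length $\lesssim1/M$. The probability of a simple episode ending in a mixed step is $\lesssim\epsilon/M$. The probability of one ending in a mixed return is $\lesssim\epsilon M^{-2}$.

*Proof.* The preceding $K$ entries contain no other episode. They produce consecutive fresh iterates $z_0,\dots,z_p$. The episode starts at
$$
z_l+e=z_p-h\widehat D_N(z_p),\qquad |e|\le10R,
$$
for some $l\le p$.

There is no second collision. Hence the only previously used line available near $z_r$ is the one used at $z_r$, and a plain step with an unused line leads to a fresh point. So the episode runs through the points $z_r+te$, with $l\le r\le p$ and $t=1,2,\dots$, until its next entry.

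A line is used only within $R$ of its home, so $t\le12R/|e|$. Lemma 5.1 gives $\mathbb P(|e|\le u)\lesssim u/h$. Summing over $t\le T$ proves the length bound.

Suppose the last step is mixed, is taken at $z_r+te$, and involves the lines $i,i'$. Fix these lines, the indices $l,r$, and the line or pair used at $z_r$.

*Case 1: the step at $z_r$ was not a mixed step with the same two lines.* One of the two intercepts, say $a_i$, does not appear in the formula for that step. Consider the exploration that uses the prescribed formula at $z_r$ and is abandoned if line $i$ is needed at another fresh point. Up to the return, it does not involve $a_i$. On our event it agrees with the true exploration, and it also satisfies $\mathbb P(|e|\le u)\lesssim u/h$.

For each $t$, the value (6) at $z_r+te$ has conditional density $O(\epsilon)$. The probability of the mixed step is therefore
$$
\lesssim\sum_{t\le T}\frac{R}{th}\,\epsilon\lesssim\frac\epsilon M .
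$$
A return confines (6) to a set of measure $\lesssim R/h$, which gives another factor $1/M$.

*Case 2: the step at $z_r$ was mixed, with the same two lines.* Then $t=1$. By the proof of Lemma 5.1, this defect and the initial collision have joint probability $\lesssim\epsilon/M$.

Put $\Delta=|b_i-b_{i'}|$. If $r<p$, condition on the information before the lines at $z_p$ are revealed. Then $e$ has density $\lesssim1/h$. If $r=p$, condition also on the slopes revealed there. Then the law of $e$ on mixed steps has density $\lesssim\epsilon/h$.

In either situation, fix the order of the two lines at both visits. By (6), the endpoint of the last step is an affine function of $e$, with slope at least $h\Delta/(2\beta)-2$ in absolute value. A return puts this endpoint within $CR$ of one of $z_0,\dots,z_p$. It therefore confines $e$ to a set of measure $\lesssim R\min\{1,\beta/(h\Delta)\}$. Since $\Delta$ has a bounded density, the total probability is
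$$
\lesssim\epsilon\,\frac Rh\,\mathbb E\min\Big\{1,\frac{\beta}{h\Delta}\Big\}\lesssim\epsilon M^{-2}.\qquad∎
$$

### 5.2 Escape from two cycles

Double episodes arise only when $\theta\ge2/3$, and we shall need them only for finite $\sigma$. In a double episode the iterates may alternate between two cycles. The following deterministic lemma limits how long this can continue without a mixed step.

**Lemma 5.3.** Let $p_0,\dots,p_n$ lie in an interval of length $d$ and have increments in $\{e_1,e_2\}$. Suppose that $p_t$ and $p_{t'}$ are followed by equal increments whenever $t,t'<n$ and $|p_t-p_{t'}|\le\beta$. Suppose also that
$$
|n_1e_1+n_2e_2|\ge\mu>0
$$
for all nonnegative integers with $1\le n_1+n_2\le d/\beta+1$. Then any interval of length $\beta$ contains at most $4+\beta/\mu$ terms of the sequence.

*Proof.* Let $s'$ be the first index such that $|p_{s'}-p_s|\le\beta$ for some $s<s'$. If there is none, the claim is clear. Put $q=s'-s$ and $e=p_{s'}-p_s$. Then $q\le d/\beta+1$, so $|e|\ge\mu$. By induction, $p_{t+q}=p_t+e$ for $s\le t\le n-q$.

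The word formed by the $q$ increments after $s$ is not a repetition of a shorter word, since that would produce an earlier close pair. If $s\le t<t'\le n-q$ and $|p_t-p_{t'}|\le\beta$, the $q$ increments following these two terms agree. Hence $q$ divides $t'-t$, and $p_{t'}-p_t$ is a nonzero multiple of $e$. These indices contribute at most $1+\beta/\mu$ terms.

The indices before $s$ contribute at most one. The last $q$ terms lie in two translates of $\{p_s,\dots,p_{s'-1}\}$ and contribute at most two. ∎

**Lemma 5.4.** A double episode has expected length $\lesssim1/(\epsilon M^2)$. The probability of a double episode ending in a mixed return is $\lesssim M^{-3}$.

*Proof.* By (F2) and (F3), the $2K$ entries before its last step contain no mixed step and no triple point.

*Step 1: the displacements of cycles.* Give each mark an ideal position. Set $\bar m=m$ for $x_0$ and for mixed endpoints. For a line, set $\bar m_i=\bar m-hb_i$, where $m$ is its parent.

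Link each of the two collisions to the oldest mark of its cluster. If it is itself the oldest, link it to any older mark within $30R$. Fix the indices of these four marks. Let $o_1,o_2$ be the differences of ideal positions along the two links, in order of creation. Let $A$ be the event that both links have length at most $30R$, and define
$$
\mu=\min\{|n_1o_1+n_2o_2|:\ 0\ne(n_1,n_2)\in\mathbb Z^2,\ |n_1|,|n_2|\le20R/\beta\}.
$$

When the corresponding slope is revealed, each $o_s$ has conditional density at most $C/h$. Its link has length at most $30R$ with conditional probability at most $CR/h$. Therefore
$$
\mathbb P(A,\ |n_1o_1+n_2o_2|\le u)\le\frac{CRu}{h^2\max\{1,|n_2|\}} .
$$
Summing over $(n_1,n_2)$ gives $\mathbb P(A,\ \mu\le u)\lesssim M^{-2}u/\beta$. Hence
$$
\mathbb E\big[\min\{T,1+\beta/\mu\};\,A\big]\lesssim M^{-2}. \tag{7}
$$

*Step 2: the length.* Form the directed graph $\Gamma$ whose vertices are the clusters visited in the episode and whose edges are the lines used between them. The edge of a line runs from the cluster of its parent to the cluster of its mark.

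Consider a strongly connected component with $V$ vertices and $E\ge1$ edges. Its oldest mark belongs to none of its edges, since a parent is older than its child. Its clusters thus contain at least $E+1$ marks, and hence at least $E+1-V$ collisions.

It follows that $E\le V+1$. The component is either a simple cycle, or has exactly one vertex of out-degree two, with two simple cycles through it. Call that vertex the base, choosing any vertex in the first case.

The displacement $-h\sum b_i$ around a simple cycle telescopes into differences of ideal positions within clusters. It is thus a combination of $o_1,o_2$ with coefficients in $\{0,\pm1\}$. Almost surely, no nonempty sum of such displacements vanishes.

The visits to the base lie in an interval of length $18R$. Two plain steps from points within $\beta$ of each other use the same line. So Lemma 5.3 applies to these visits with the above $\mu$. With at most one exception, the visits to any other vertex of the component are translates of visits to the base by one of two amounts. Vertices on no cycle are visited once. We conclude that
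$$
\text{an interval of length }4\beta\text{ contains at most }C(1+\beta/\mu)\text{ iterates of the episode.} \tag{8}
$$
The episode is covered by $\lesssim1/\epsilon$ such intervals, so (7) proves the length bound.

*Step 3: mixed returns.* Fix also the two lines $i,i'$ of the last step. Consider the first entry whose mark is within $2R$ of $w_i$. Before this entry, $a_i$ has no influence on the iterates. After it, all lines with homes within $2R$ of $w_i$ are revealed.

Cut the range of $a_i$ at every value for which line $i$ crosses one of these lines at a multiple of $\beta/2$ within $2R$ of $w_i$. This gives $\lesssim1/\epsilon$ slices, which do not depend on $a_i$.

For each slice number, define a reference exploration as follows. It replaces $a_i$ by the midpoint of the slice. At points within $R$ of $w_i$, it steps with the slope of the line active at the point itself. This exploration does not involve $a_i$. It satisfies (7), whose proof used only the laws of newly revealed slopes.

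Suppose a true step from such a point is plain and there is no triple point. Then no line crosses the active line at distance less than $\beta$ from that point. Moving $a_i$ within its slice cannot bring a crossing to the point, so the active line is unchanged. On our event, the true iterates therefore follow the reference iterates up to the mixed step. That step is taken within $2\beta$ of the reference crossing of lines $i$ and $i'$.

Condition on everything except $a_i$. Among the values in the slice that produce our event, choose one for which the mixed step comes last. Applying (8) to its episode leaves at most $C\min\{T,1+\beta/\mu\}$ possible locations for the mixed step.

At each location, (6) shows that a return has conditional probability $\lesssim\epsilon/M$. By (7), summing over the slices gives
$$
\lesssim\epsilon^{-1}\cdot\frac{\epsilon}{M}\cdot M^{-2}=M^{-3}.\qquad∎
$$

### 5.3 Convergence to the gradient flow

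**Lemma 5.5.** Let $x$ be a fresh point and $x^+$ the next iterate. Let $\mathcal F$ be the information before the lines at $x$ are revealed. Then
$$
\big|\mathbb E[\widehat D_N(x^+)-Q'(x)\mid\mathcal F]\big|\lesssim M^{-1/2}+h+\epsilon .
$$

*Proof.* Except with probability $\lesssim\epsilon$, no two local lines cross within $\beta$ of $x$. Then $x^+=x-hb_i$, where $i$ is active at $x$.

For each of the $\lesssim1$ candidate lines $i$, use the coordinates $(t,b)$, where $t=a+bx$. Whether it is active depends only on $t$ and the other lines. For fixed $t$, its joint density has supremum and total variation at most $CN$ as a function of $b$. This uses Assumption 2.1 and the convexity in Lemma 3.3.

Replacing line $i$ by a fixed admissible line changes $\widehat D_N(x-hb)$ only when $|hb|\le2R$. Integration by parts and (4) therefore bound the $b$-integral of $\widehat D_N(x-hb)-Q'(x)$ against this density by $\lesssim N(M^{-1/2}+h)$. Finally, $t$ ranges over an interval of length $CR\lesssim1/N$. ∎

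Let $Z_r$ be the variable $\widehat D_N(x^+)-Q'(x)$ at the $r$th fresh point. It is bounded, and it is known before the lines at fresh point $r+2$ are revealed. Apply Azuma's inequality to even and odd indices separately. With probability $1-o(1)$, uniformly over all ranges of indices,
$$
\Big|\sum_{r=s+1}^{s+n}Z_r\Big|\le o(1)\,n+\Lambda\sqrt n . \tag{9}
$$

**Lemma 5.6.** On the event (9), the first failure is not (F0).

*Proof.* Call a sequence of consecutive fresh iterates a *run*. By (9), any $n$ consecutive steps of a run move to the right by at least
$$
\kappa hn/2-C\Lambda^2h. \tag{10}
$$

An episode cannot move left by more than $C\Lambda^2h$. For a simple episode this follows from (10), since its iterates are $z_r+te$ with $r\ge l$.

In a double episode, each iterate is reached from the first along a simple path of $\Gamma$. All but boundedly many edges were first used from a fresh point. If two such edges meet at a cluster with a single mark, they were consecutive steps of a run. At most two clusters have several marks. The path thus consists of boundedly many pieces of runs and single steps, and (10) applies again.

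An episode also stays within $O(h)$ of earlier iterates. Hence the lag $\max_{l\le j}x_l-x_j$ grows by at most $C\Lambda^2h$ during any run or episode. A run of at least $K$ steps resets it to at most $C\Lambda^2h$.

By (F1), one of the two runs separating any three consecutive episodes has at least $K$ steps. So the lag is always $O(\Lambda^2h)$, and any $K$ consecutive entries advance by at least $\kappa Kh/3$. Marks are created within $2Lh$ of the current iterate. The next step therefore cannot cause (F0). ∎

**Theorem 5.7.** Suppose Assumptions 2.1 and 2.3 hold, $1<\sigma\le\infty$, and $0<\theta<\theta_c(\sigma)$. Then
$$
\max_{j\le T}|x_j-x(jh)|\to0\quad\text{in probability.}
$$

*Proof.* There are at most $T+1$ entries.

Suppose first that $\theta<2/3$. By Lemmas 5.1, 5.2 and 5.6, the probability of failure is $o(1)$ plus a term $\lesssim TM^{-2}=O(N^{3\theta-2})$. All episodes before failure are simple, and their expected total length is $\lesssim T/M$.

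Suppose now that $\theta\ge2/3$. By (2), $\theta<3/4$ and $3\theta-1<\sigma<3-2\theta$. A collision soon after a mixed exit from a double episode causes (F1). After a mixed exit from a simple episode, it costs a further factor $\lesssim1/M$. Lemmas 5.1, 5.2, 5.4 and 5.6 thus bound the probability of failure by $o(1)$ plus a term
$$
\lesssim T(M^{-3}+\epsilon M^{-2})=O\big(N^{4\theta-3}+N^{3\theta-1-\sigma}\big).
$$
The expected total length of the episodes is
$$
\lesssim T\big(M^{-1}+\epsilon^{-1}M^{-2}\big)=T\big(N^{\theta-1}+N^{\sigma+2\theta-3}\big).
$$

All these exponents of $N$ are negative. In both cases, with probability $1-o(1)$ there is no failure and only $o(T)$ iterates are not fresh. Then (9) gives
$$
\max_n\ h\,\Big|\sum_{j<n}\big(\widehat D_N(x_j)-Q'(x_j)\big)\Big|=o(1)
$$
up to the stopping time. By Gronwall's inequality, the iterates stay within $o(1)$ of the flow. In particular, they do not leave its neighborhood before time $T$. ∎

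## 6 Stalling below the Critical Step

We now drop Assumption 2.3 and the conditioning on the skeleton. Let $\sigma>1$, fix a small $\eta\in(0,\min\{1,\sigma-1\})$, and put
$$
u=N^{-1-\eta},\qquad \rho=u/\Lambda^2 .
$$
Then $\beta\ll\rho\ll h$.

Under Assumption 2.2, choose $c\in(0,b_0/2)$ and a small $\gamma>0$ with two properties. The function $g$ is bounded below by a positive constant on $B_\pm=[\pm b_0-c,\pm b_0+c]$. Also, $|Q'\mp b_0|\ge3c$ on $J=[x_0-2\gamma,x_0+2\gamma]$.

### 6.1 Three traps

A trap at $z_0$ has two lines with slopes $b_1<b_2$ in the middle half of $B_-$. They cross at a point $v\in[z_0+\rho,z_0+2\rho]$, and $\widehat Q_N$ is their maximum within $10\rho$ of $z_0$. There, $\widehat D_N$ equals $b_1$ to the left of $v-\beta$, equals $b_2$ to the right of $v+\beta$, and is affine in between.

A third line, with slope $b_3\in B_+$, is active within $10\rho$ of $z_1=z_0-hb_1$. Write $e_1=-h(b_1+b_3)$. The iteration starts from $z_0$.

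**Trap I (two cycles).** Take $b_2-b_1\ge c/4$ and $e_1\in[\rho/2,\rho]$. Add a fourth line, active within $10\rho$ of $z_2=z_0-hb_2$, such that $e_2=-h(b_2+b_4)\in[-\rho,-\rho/2]$.

Until they meet $[v-\beta,v+\beta]$, the even iterates stay in $[z_0,z_0+3\rho]$ and have the form $z_0+t_1e_1+t_2e_2$. At most $4(H+1)$ such points have $t_1+t_2\le H$. Put
$$
H=\min\{T,\lfloor\rho/(20\beta)\rfloor\}.
$$
For at least half of the values of $v$, the iteration remains in the trap for $2H$ steps. We keep only these values.

**Trap II (one nearly closed cycle, $\beta>0$).** Take $b_2-b_1\ge c/4$, put $\lambda=h(b_2-b_1)/(2\beta)$, and require $0<e_1\le\rho/\lambda$. Then $e_1<2\beta$. In the coordinate $s=x-v+\beta$, the two-step map is
$$
s\mapsto s+e_1-\lambda\max\{s,0\}.
$$
It preserves $[-2\rho,e_1]$, which contains the initial point. The odd iterates stay within $4\rho$ of $z_1$. The iteration never escapes, and we put $H=T$.

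**Trap III (nearly parallel lines).** Take $h(b_2-b_1)\in[\rho,2\rho]$ and $e_1\in[\rho/4,\rho/2]$. The two-step displacement has size at most $2\rho$. It is positive to the left of $v-\beta$ and negative to the right of $v+\beta$. So the even iterates stay within $3\rho$ of $v$, and the odd ones within $10\rho$ of $z_1$. Again we put $H=T$.

We shall let the heights of lines 1, 3 and 4 vary over intervals of length $\rho$. The freedom in $v$ lets the height of line 2 vary over a set of measure at least $\rho(b_2-b_1)/2$. If $p$ is the number of lines, the parameter sets have the following volumes, up to constants.

| Trap | $p$ | Volume $V$ | Lower bound for $N^pVH$ |
|---|---|---|---|
| I | 4 | $\rho^4(\rho/h)^2$ | $N^{-9\eta}M^{-2}\min\{T,1/\epsilon\}$ |
| II | 3 | $\rho^3\,\beta\rho/h^2$ | $N^{-9\eta}\,\epsilon M^{-2}T$ |
| III | 3 | $\rho^3(\rho/h)^3$ | $N^{-9\eta}M^{-3}T$ |

### 6.2 Probability of making progress

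**Lemma 6.1.** Let $E$ be the event that the iteration leaves $[x_0-\gamma,x_0+\gamma]$ within $T$ steps, and first does so on the right. For each of the three traps, $\mathbb P(E)$ is at most $o(1)$ plus a term $\lesssim1/(N^pVH)$.

*Proof.* We modify boundedly many samples to place a trap on the path, and then use exchangeability.

*Step 1: gaps.* Put $D=\lceil12/\eta\rceil$. With probability $1-o(1)$, there is no $x\in J$ at which $D$ sample values lie in an interval of length $Du$. Indeed, a grid of mesh $u$ and Lemma 3.1(1) bound the exceptional probability by $o(1)+N^5(CD\Lambda Nu)^D=o(1)$. Thus, among any $D$ consecutive gaps between order statistics, one has length at least $u$.

*Step 2: reserved samples.* Call a line *parked* if it lies below $Q-1$ throughout $J$, or above $Q+1$ throughout $J$. With probability $1-o(1)$, a fixed positive fraction of the sample is parked on each side.

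Reserve $3D+4$ sample indices for each side, and let $\omega$ denote the remaining samples. Let $E'$ be the event that $\omega$ satisfies Step 1 and Lemma 3.1, and that $E$ occurs when the reserved samples are parked. By exchangeability,
$$
\mathbb P(E)\le C\,\mathbb P(E')+o(1).
$$

Fix $\omega\in E'$ and follow the path with the reserved samples parked. Its running maximum increases by $\gamma$ within $T$ steps, and by at most $\Lambda h$ in each step. So at least $\gamma/(2\Lambda h)$ times $j$, up to the exit, satisfy
$$
x_j\ge\max_{l<j}x_l+\gamma h/(2\tau).
$$
We call these *record times*.

*Step 3: insertion.* Fix a record time $j$, put $z_0=x_j$, and choose $b_1,b_2$ as the trap requires. Call $z_0$, $z_1$ and, for Trap I, $z_2$ the *stations*. They are at distance at least $c_1h$ from one another and from all earlier iterates, for a constant $c_1>0$.

Consider a line with slope in $B_\pm$ that passes within $c_2h$ of the empirical quantile at a station. If $c_2$ is small, (3) shows that it is at distance at least $c_2h$ from the empirical quantile at all other stations and earlier iterates. Its side there depends only on the sign of its slope and on whether that point is to the left or the right.

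We take each inserted line from the reserved samples parked on the side it occupies to the left. The insertions then leave $x_0,\dots,x_j$ unchanged.

Treat the stations from left to right. At each station there is a gap between consecutive order statistics of $\omega$ with the following property: if the trap lines of this station are placed in that gap, the highest of them is active.

This gap may be too short. To correct this, insert *helpers*: lines with slopes in $B_-$ that pass at distance between $c_2h/2$ and $c_2h$ from the empirical quantile, on the side opposite to their parking side. Each helper moves the index of the required gap by one, always in the same direction. By Step 1, fewer than $D$ helpers lead to a gap of length at least $u$.

Place line 1, 3 or 4, as appropriate, within $\rho$ of the midpoint of this gap. Line 2 is determined by $v$. Since $\Lambda\rho\ll u$, the trap lines stay in their gaps within distance $10\rho$ of their stations. The required trap is now in place.

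If $\nu$ helpers are used in total, their parameters have probability at least $c_3h^\nu$. Let $\pi_\nu(\omega)$ be the probability that the reserved samples are of this form with $\nu$ helpers, for some record time. Different record times give disjoint events, since line 1 passes near the empirical quantile at only one of them. Hence
$$
TV\lesssim\sum_{\nu\le3D}h^{-\nu}\pi_\nu(\omega). \tag{11}
$$

*Step 4: counting.* In a modified sample, the iteration stays in the trap for $2H$ steps after time $j$. So, for some multiple $t\le2T$ of $H$, one of $x_t,x_{t+1}$ is within $10\rho$ of $z_0$. Call it $x^*$. The inserted lines satisfy the following conditions.

- Lines 1 and 2 pass within $u$ of $\widehat Q_N$ at $x^*$.
- Line 3 does so at $x^*-hb_1$, and line 4, if present, at $x^*-hb_2$.
- The helpers pass within $Ch$ of $\widehat Q_N$ at $x^*$.

By Lemma 3.1(2), the modified sample has at most $\Lambda^3(1+Ns)$ lines within distance $s$ of any given height at any point of $J$. This property is invariant under permutations of the sample. Whenever it holds, the number of ordered tuples satisfying the three conditions for some such $x^*$ is $\lesssim(T/H)(Nh)^\nu$.

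By exchangeability, a prescribed tuple of $p+\nu$ indices satisfies the conditions, together with this property, with probability $\lesssim(T/H)N^{-p}h^\nu$. Only boundedly many tuples consist of reserved indices. Therefore
$$
\mathbb E[\pi_\nu;E']\lesssim(T/H)N^{-p}h^\nu .
$$
Combining this with (11) proves the lemma. ∎

**Theorem 6.2.** Suppose Assumptions 2.1 and 2.2 hold, $1<\sigma\le\infty$, and $\theta_c(\sigma)<\theta<1$. Then
$$
\max_{j\le T}|x_j-x_0|\to0\quad\text{in probability.}
$$

*Proof.* By (2), $\theta>2/3$ and at least one of the following holds:
$$
\sigma>3-2\theta,\qquad \sigma<3\theta-1,\qquad \theta>3/4 .
$$
Use Trap I, II or III, respectively. Up to a constant and the factor $N^{-9\eta}$, the lower bounds for $N^pVH$ are
$$
\min\{N^{3\theta-2},N^{\sigma+2\theta-3}\},\qquad N^{3\theta-1-\sigma},\qquad N^{4\theta-3}.
$$
For small $\eta$, Lemma 6.1 thus gives $\mathbb P(E)\to0$. Its proof did not use the sign of $Q'$, so reflection gives the same conclusion for an exit on the left. Finally, $\gamma$ can be taken arbitrarily small. ∎

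## 7 Concluding Remarks

Under Assumptions 2.1–2.3, formula (2) is the exact critical exponent for iteration (1). Consistency of the derivative estimator is therefore unnecessary, even though the sample is never refreshed.

A difference parameter below $1/N$ has two opposing effects. It releases the iteration from Trap I after roughly $1/(N\beta)$ steps. It also creates Trap II, at a rate proportional to $N\beta$. Trap III is unaffected by it, and this produces the flat top of the diagram at $3/4$.

The results are limited to one decision variable and affine scenarios. We have not treated the boundaries $\sigma=1$ and $\theta=\theta_c(\sigma)$. For Gaussian scenarios and $\sigma>1$, only the stalling half is proved. Extending the convergence half to that case would require control of lines nearly tangent to $Q$, which destroy the locality in Lemma 3.3.
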